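\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Dependence in the Ridgelet Prior: Sharp Information Bounds for Approximating Gaussian Processes with Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ridgelet prior lets a shallow Bayesian neural network approximate any sufficiently regular Gaussian process. It does so by coupling the parameters of the network, and its authors suggested that some dependence is unavoidable. We determine how much is needed, measured by the Kullback--Leibler divergence to the nearest prior with independent hidden units. For continuously differentiable covariance functions in dimension $d\ge2$, accuracy $\epsilon$ requires order $\epsilon^{-d}$ nats in the worst case, and a modified ridgelet prior attains this order. The lower bound holds for every width and activation function, provided that the units are not exponentially large. For the standard activations this proviso can be dropped at the cost of a logarithm. The obstruction is symmetry. For a Mat\'ern-$\nu$ process with $K$ symmetries, counted up to sign, no dependence is needed when $K\le2$, while order $\epsilon^{-d/\nu}$ is needed when $K\ge3$. For even $K$ we obtain the exact asymptotic constant.
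\end{abstract}

\noindent\textbf{Keywords:} Bayesian neural networks, Gaussian processes, invariance, prior selection, total correlation

\section{Introduction}

A prior for a Bayesian neural network (BNN) is a distribution over weights, whereas a modeller's beliefs usually concern the function that the network computes. A common remedy is to express those beliefs as a Gaussian process (GP) and to seek a distribution over weights whose output is close to that GP. Priors with independent hidden units are especially attractive, because they are cheap to store, sample and evaluate.

Methods for this task differ in whether they retain independence. Many do, and gain flexibility by tuning the marginal distributions or the activation function \citep{flam,pearce,meronen,sendera}. The \emph{ridgelet prior} of \citet{mob} gives up independence and in return has a universality theorem: one hidden layer can approximate any GP with continuously differentiable mean and covariance. In their Remark~1 those authors suggest, without proof, that dependence among the parameters is essential for this. We prove that it is, and we determine how far it can be reduced:
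\begin{itemize}
\item \textbf{Optimal Order:} Over the processes covered by the universality theorem, accuracy $\epsilon$ requires order $\epsilon^{-d}$ nats of dependence, whatever the width and the activation function. A prior of ridgelet type, with $\tanh$ activation and Gaussian hidden weights, attains this order.
\item \textbf{A Symmetry Threshold:} A stationary GP with one mirror symmetry imposed can be approximated by independent units. For a Mat\'ern process with three or more symmetries, counted up to sign, the dependence required grows polynomially in $1/\epsilon$.
\item \textbf{Exact Constants:} When the number $K$ of symmetries is even, we identify the least dependence up to a factor $1+o(1)$. At short length-scales, independent units can reproduce a fraction $2/K$ of the variance and no more.
\end{itemize}
These lower bounds assume that the units are not exponentially large. Without that assumption we prove the bound $\epsilon^{-d}/\log(1/\epsilon)$ for the four activations considered by \citet{mob}, and $\epsilon^{-(d-1)}$ for arbitrary activations. All results concern one hidden layer, and the paper contains no experiments.

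Section~\ref{sec:background} defines our measure of dependence and discusses earlier work. Section~\ref{sec:methods} introduces the target processes and two priors. The results are stated in Section~\ref{sec:theory} and proved in Appendix~\ref{sec:appendix}, and Section~\ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}

Throughout, $d\ge2$ and $\X=(-\pi,\pi)^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm under the uniform distribution on $\X$. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information.

\subsection{Bayesian Neural Networks and the Ridgelet Prior}

Let $\phi:\R\to\R$ be measurable and locally bounded. A BNN of width $N$ is a random function
\[
F=\sum_{i=1}^N X_i,\qquad X_i(x)=a_i\,\phi(w_i\cdot x+b_i).
\]
We call $X_i$ the $i$th \emph{unit}, write $\theta_i=(a_i,w_i,b_i)$, and let $P$ be the prior of $\theta=(\theta_1,\dots,\theta_N)$. Its error for a target GP $f$ is the Wasserstein distance
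\[
W(P,f):=\inf\big(\E\|F-f\|^2\big)^{1/2},
\]
where the infimum is over all couplings of $F$ and $f$.

Let $\G$ be the class of centred GPs whose covariance $k$ has continuous derivatives $\partial_x^\alpha\partial_y^\beta k$ for $|\alpha|,|\beta|\le1$, all bounded by $1$ when $x,y\in[-4,4]^d$. The ridgelet prior draws independent Gaussian hidden weights $(w_i,b_i)$ and sets $a_i$ proportional to a discretised ridgelet transform of $f$ at $(w_i,b_i)$. Theorem~1 of \citet{mob} bounds the resulting pointwise root-mean-square error, with high probability over the hidden layer. For suitable parameters the bound tends to zero uniformly over the positive definite covariances in $\G$.

\subsection{Measuring Dependence}

Dependence between the two layers can be removed simply by freezing the hidden layer, but the output weights then remain correlated. We therefore measure dependence across units.

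\begin{definition}[Dependence and size]
Let $P_i$ be the law of $\theta_i$. The \emph{total correlation} and the \emph{size} of $P$ are
\[
\TC(P):=\KL(P\,\|\,P_1\otimes\cdots\otimes P_N),\qquad V(P):=\sum_{i=1}^N\E\|X_i\|^2 .
\]
\end{definition}

Equivalently, $\TC(P)$ is the minimum of $\KL(P\|Q)$ over priors $Q$ with independent units. Dependence within a unit is not counted, so a lower bound on $\TC(P)$ also bounds the divergence to every fully factorised prior. The ridgelet prior itself has infinite total correlation once $N$ exceeds the number of its cubature nodes, since its output weights then lie in a proper subspace. Bounding $V(P)$ does not bound the width. For example, $V(P)=\E\|F\|^2$ whenever the units are independent and centred.

\subsection{Known Limitations of Independence}

The closest earlier result is due to \citet{foong}. They showed that shallow ReLU networks with factorised Gaussian or dropout distributions cannot represent certain variance functions. That argument is specific to the ReLU and to exact independence. For other activations the known results are positive: periodic activations give stationary covariances \citep{meronen}, and learned activations can match many GPs empirically in Wasserstein distance \citep{sendera}. Depth and hierarchical priors also help \citep{farquhar,tran}. We know of no earlier lower bound on the amount of dependence. The separate question of how many random units are needed to approximate a smooth function is studied by \citet{fu}, and we do not try to optimise the width.

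\section{Methods}\label{sec:methods}

\subsection{Symmetric Gaussian Processes}\label{sec:sym}

Let $\Gamma$ be a group of signed permutation matrices, and let $K:=|\Gamma\cup-\Gamma|/2$ be the number of its elements up to sign. A single reflection gives $K=2$. The symmetries of the square give $K=4$, and the permutations of the inputs give $K=d!$.

Let $\lambda:\mathbb Z^d\to(0,\infty)$ be summable and depend only on $|\omega|$. We impose the symmetry in the usual way \citep{wilk}, by averaging over $\Gamma$ the stationary periodic GP with spectrum $\lambda$. This gives the centred GP $f$ with covariance
\begin{equation}\label{eq:kernel}
k(x,y)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\sum_{\omega\in\mathbb Z^d}\lambda(\omega)\cos\big(\omega\cdot(x-\gamma y)\big).
\end{equation}
The \emph{Mat\'ern-$\nu$} spectrum is $\lambda^{\nu}(\omega):=(1+|\omega|^2)^{-\nu-d/2}$, for $\nu>0$.

Choose one $\omega$ from each orbit of $\pm\Gamma$ in $\mathbb Z^d$. Form $\sum_\gamma\cos(\gamma\omega\cdot x)$ and $\sum_\gamma\sin(\gamma\omega\cdot x)$, discard those that vanish, and normalise the rest. The result is an orthonormal system $(e_j)$, with associated frequencies $\omega_j$, for which
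\[
f=\sum_j\sqrt{\lambda_j}\,\xi_je_j,\qquad \lambda_j:=\lambda(\omega_j),\qquad \xi_j\ \text{i.i.d.}\ \mathcal N(0,1).
\]
Each $e_j$ is a sum of at most $K$ mutually orthogonal cosine units.

Call the hyperplanes $\{y_r=0\}$ and $\{y_r=\pm y_s\}$, $r\ne s$, the \emph{walls}. They cut $\R^d$ into open chambers, which $\pm\Gamma$ permutes freely. Take the union of one chamber from each orbit, together with its negative. Its images under $\Gamma$ are $K$ disjoint open cones $C_1,\dots,C_K$ with $C_l=-C_l$. If $\omega_j$ is not on a wall, then
\begin{equation}\label{eq:copies}
e_j=\frac1{\sqrt K}\sum_{l=1}^Ku_{jl},\qquad u_{jl}(x)=\sqrt2\cos(\omega_{jl}\cdot x+b_{jl}),\qquad \omega_{jl}\in C_l\cap\Gamma\omega_j .
\end{equation}
The $u_{jl}$ are orthonormal, and $\langle f,u_{jl}\rangle=\sqrt{\lambda_j/K}\,\xi_j$ for every $l$. Thus each cone carries a copy of the same coefficient $\xi_j$. An orbit off the walls has $2K$ points and contributes $2K/|\Gamma|$ indices $j$, so the indices have density $1/|\Gamma|$ in frequency space.

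\subsection{The Paired Prior}\label{sec:paired}

A unit has only one direction, but by choosing that direction at random it can serve two cones. Let $g,g'$ be cosine units and let $U\sim\mathcal N(0,1)$. By the central limit theorem, $U$ can be coupled to i.i.d.\ uniform signs $\sigma_1,\dots,\sigma_M$ so that $\E(U-M^{-1/2}\sum_r\sigma_r)^2\to0$ as $M\to\infty$. For each $r$, take one unit equal to $2g/\sqrt M$ if $\sigma_r=1$ and to $-2g'/\sqrt M$ otherwise. Add two deterministic units, $-g/\sqrt M$ and $g'/\sqrt M$. These $3M$ units are independent, have size $3(\|g\|^2+\|g'\|^2)$, and sum to
\begin{equation}\label{eq:pair}
M^{-1/2}\sum_{r}\sigma_r\,(g+g')\approx U\,(g+g').
\end{equation}

\begin{definition}[Paired prior]
Let $K\ge3$ and $m=\lceil K/2\rceil$. Write $e_j=e_{j,1}+\dots+e_{j,2m}$ as a sum of orthogonal cosine units, padding with zeros. Given $D_j\in(0,1-1/m]$ and independent standard Gaussians $\zeta_{jl}$, set
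\[
U_{jl}:=\sqrt{1-D_j}\,\xi_j+\sqrt{\frac{mD_j}{m-1}}\Big(\zeta_{jl}-\frac1m\sum_{l'=1}^m\zeta_{jl'}\Big),\qquad l=1,\dots,m.
\]
The \emph{paired prior} implements each term of
\[
\sum_{j\le J}\sum_{l=1}^m\sqrt{\lambda_j(1-D_j)}\;U_{jl}\,(e_{j,2l-1}+e_{j,2l})
\]
by \eqref{eq:pair}. Each block of signs is drawn separately from its conditional law given $U_{jl}$.
\end{definition}

\subsection{A Noise-Shaped Ridgelet Prior}\label{sec:shaped}

Our second prior applies to every $f\in\G$ and keeps the Gaussian hidden layer of the ridgelet prior. It masks the correlation among the output weights by adding noise in the directions that barely affect the output.

\begin{definition}[Noise-shaped ridgelet prior]
Fix $n\in\mathbb N$ and $\phi=\tanh$. Draw $(w_i,b_i)$ i.i.d.\ from $\mu=\mathcal N(0,n^2I_{d+1})$, independently of $f$. Let $x_1,\dots,x_{n^d}$ be a regular grid on $\X$ with spacing $2\pi/n$, and let $\Phi_{ji}=\phi(w_i\cdot x_j+b_i)$. Set
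\[
a_i=N^{-1}\alpha(w_i,b_i)+a_i',\qquad a'\sim\mathcal N(0,\Sigma),\qquad \Sigma:=(nN\,I+n^2\Phi^\top\Phi)^{-1}.
\]
Here $\alpha(w,b)$ is the linear functional of $f$ constructed in Lemma~\ref{lem:rep}, and $a'$ is independent of $f$ given the hidden layer.
\end{definition}

We compare this prior with the fully factorised Gaussian prior $Q_0$, under which $(w_i,b_i)\sim\mu$ and $a_i\sim\mathcal N(0,1/(nN))$.

\section{Theoretical Assessment}\label{sec:theory}

Unless an activation is named, each lower bound below allows the width and the activation to be chosen freely for each target and each accuracy.

\subsection{The Cost of Symmetry}

Let $v$ be the volume of the unit ball of $\R^d$ divided by $|\Gamma|$. For real $m>1$, define
\[
c_\star(m):=\frac{2\nu}{d}\left[\frac{dv}{2\nu}\int_0^{1-1/m}\left(\frac{m-1-mD}{2D(1-D)}\right)^{\frac{2\nu}{d+2\nu}}\mathrm dD\right]^{1+\frac d{2\nu}}\in(0,\infty).
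\]

\begin{theorem}\label{thm:matern}
Let $f$ be the GP \eqref{eq:kernel} with the Mat\'ern-$\nu$ spectrum.
\begin{enumerate}
\item[(a)] If $K\le2$, then for every $\epsilon>0$ there is a cosine network with $W(P,f)\le\epsilon$ and $\TC(P)=0$.
\item[(b)] If $K\ge3$, then any priors with $W(P_\epsilon,f)\le\epsilon$ and $V(P_\epsilon)\le\exp(o(\epsilon^{-1/\nu}))$ satisfy
\[
\liminf_{\epsilon\to0}\epsilon^{d/\nu}\TC(P_\epsilon)\ge c_\star(K/2).
\]
\item[(c)] If $K\ge3$, then there are paired priors with $W(P_\epsilon,f)\le\epsilon$ and
\[
\limsup_{\epsilon\to0}\epsilon^{d/\nu}\TC(P_\epsilon)\le c_\star(\lceil K/2\rceil).
\]
\end{enumerate}
The priors in (a) and (c) have size at most $3\,\E\|f\|^2$.
\end{theorem}

For even $K\ge4$ the two bounds agree, so the paired prior is asymptotically optimal. The reason for (b) is that the units pointing into any one cone must by themselves determine the coefficients $\xi_j$. An entropy inequality, Lemma~\ref{lem:entropy}, shows that independent units can supply such information at most twice. The next result displays this factor of two directly.

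\begin{theorem}\label{thm:se}
Let $K\ge3$, and let $f_n$ be the GP \eqref{eq:kernel} with the squared exponential spectrum $n^{-d}\exp(-|\omega|^2/2n^2)$. If $\TC(P_n)=o(n^d)$ and $V(P_n)\le e^{o(n)}$ along a sequence $n\to\infty$, then
\[
\liminf_{n\to\infty}\frac{W(P_n,f_n)^2}{\E\|f_n\|^2}\ge1-\frac2K .
\]
Equality is attained by cosine networks with independent units and bounded size.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:asymp}. For a permutation-invariant process in five variables, for example, independent units asymptotically capture only $1/60$ of the variance.

\subsection{The Cost of Universality}

\begin{theorem}\label{thm:minimax}
There are constants $c,C>0$, depending only on $d$, such that the following hold for $0<\epsilon<c$.
\begin{enumerate}
\item[(a)] For some $f\in\G$, every prior with $W(P,f)\le\epsilon$ and $V(P)\le e^{c/\epsilon}$ has $\TC(P)\ge c\,\epsilon^{-d}$.
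\item[(b)] For every $f\in\G$ and $N\ge C\epsilon^{-d-1}$, there is a noise-shaped ridgelet prior with $V(P)\le1$,
\[
\sup_{x\in\X}\E\big(F(x)-f(x)\big)^2\le\epsilon^2\qquad\text{and}\qquad\TC(P)\le\KL(P\|Q_0)\le C\epsilon^{-d}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. A different argument, in Appendix~\ref{app:free}, removes the condition on size.

\begin{theorem}\label{thm:free}
There is $c>0$, depending only on $d$, such that the following hold for $0<\epsilon<c$.
\begin{enumerate}
\item[(a)] For some $f\in\G$, every prior with $W(P,f)\le\epsilon$ has $\TC(P)\ge c\,\epsilon^{-(d-1)}$.
\item[(b)] Let $\phi$ be the $\tanh$, logistic, Gaussian or ReLU activation. For some $f\in\G$, every prior with $W(P,f)\le\epsilon$ has $\TC(P)\ge c\,\epsilon^{-d}/\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Hierarchical priors]
Let $Z$ be any hyperparameter, and let $\TC(\theta|Z)$ be the expected total correlation of the conditional prior. We prove Theorems~\ref{thm:matern}(b), \ref{thm:se} and \ref{thm:minimax}(a) with $\TC(P)$ replaced by
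\begin{equation}\label{eq:kappa}
\kappa:=\TC(\theta|Z)+(K/2-1)\,I(Z;\theta),
\end{equation}
where $K=2^{d-1}d!$ in the last case. A constant $Z$ gives $\kappa=\TC(P)$. Thus a hyperparameter that makes the units conditionally independent must itself carry the same order of information.
\end{remark}

\begin{remark}[Scope]
Adding a small independent squared exponential process to $f$ changes $W$ arbitrarily little. Theorems~\ref{thm:minimax}(a) and~\ref{thm:free} therefore also hold for strictly positive definite covariances, as assumed by \citet{mob}. The restriction $d\ge2$ is necessary for bounds that cover all activations, since for $d=1$ a single unit suffices if the translates of $\phi$ are dense in $L^2(\X)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The dependence in the ridgelet prior can be reduced to order $\epsilon^{-d}$. For units of subexponential size, no choice of width or activation reduces it further. Three questions remain open:
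\begin{itemize}
\item What is the exact constant in Theorem~\ref{thm:matern} for odd $K$, or for a prescribed activation such as $\tanh$?
\item Can the size condition in Theorems~\ref{thm:matern}--\ref{thm:minimax} be removed without any loss?
\item With two hidden layers, deterministic lower layers can approximate the $e_j$, and independent output weights then suffice. What is needed when the lower layers have a standard random prior?
\end{itemize}

\appendix
\section{Supplementary Material}\label{sec:appendix}

Constants $c,C$ may change from line to line. For $m>1$ define
\[
R_m(D):=\frac12\log\frac1{m(1-D)}+\frac{m-1}2\log\frac{m-1}{mD},\qquad 0<D\le1-\frac1m,
\]
with $R_m(0):=\infty$ and $R_m(D):=0$ for $D>1-1/m$. On $(0,1-1/m]$ this function is strictly convex and decreases to zero.

\subsection{An Entropy Inequality}

Let $A_1,\dots,A_K$ be disjoint measurable sets of unit parameters. Put $T_l\theta_i=\theta_i$ if $\theta_i\in A_l$, and let $T_l\theta_i$ be a blank symbol otherwise. We apply $T_l$ to $\theta$ coordinatewise, and to distributions by pushforward.

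\begin{lemma}\label{lem:entropy}
For every probability measure $P$ and every product probability measure $Q$,
\[
\sum_{l=1}^K\KL(T_lP\|T_lQ)\le2\KL(P\|Q).
\]
Consequently, for any random variable $G$ defined jointly with $\theta\sim P$,
\begin{equation}\label{eq:info}
\sum_{l=1}^KI(G;T_l\theta)\le2I(G;\theta)+2\TC(P).
\end{equation}
\end{lemma}

This is a product-measure analogue of an inequality of \citet{cll} for permutations. Its scalar step \eqref{eq:bethe} is the concavity of the Bethe entropy \citep{vontobel}, for which we include a proof. \citet{steudel} use bounds of the type \eqref{eq:info} to infer common causes.

\begin{proof}
First let $N=1$. We may assume that $\KL(P\|Q)<\infty$. Adding the complement of $\bigcup_lA_l$ as a further set only increases the left side, so we may assume that the $A_l$ form a partition. We discard $Q$-null sets, and the claim is trivial if only one set remains. With $p_l=P(A_l)$ and $q_l=Q(A_l)$,
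\[
\sum_l\KL(T_lP\|T_lQ)=\KL(P\|Q)+\sum_l(1-p_l)\log\frac{1-p_l}{1-q_l}.
\]
By data processing, it suffices to show that
\begin{equation}\label{eq:bethe}
\sum_l(1-p_l)\log\frac{1-p_l}{1-q_l}\le\sum_lp_l\log\frac{p_l}{q_l}.
\end{equation}
Let $x=p-q$, let $r=q+tx$ with $0\le t<1$, and let $h_l=x_l/r_l$. Since $\sum_lr_lh_l=0$, we have $h_l=\sum_{l'\ne l}r_{l'}(h_l-h_{l'})$. The Cauchy--Schwarz inequality gives
\[
\sum_l\frac{x_l^2}{r_l(1-r_l)}\le\sum_{l,l'}r_lr_{l'}(h_l-h_{l'})^2=2\sum_l\frac{x_l^2}{r_l}.
\]
Equivalently, $\sum_lx_l^2/(1-r_l)\le\sum_lx_l^2/r_l$. Multiplying by $1-t$ and integrating over $t$ gives \eqref{eq:bethe}.

For general $N$, the chain rule and convexity give
\[
\KL(T_lP\|T_lQ)\le\sum_i\E\KL(T_lP_{\theta_i|\theta_{<i}}\|T_lQ_i).
\]
Sum over $l$, apply the case $N=1$ to each $i$, and use the chain rule again.

Finally, apply the first claim to $P_{\theta|G}$ with $Q=\bigotimes_iP_i$, and average over $G$. The right side becomes $2I(G;\theta)+2\TC(P)$, and the $l$th term on the left is at least $I(G;T_l\theta)$.
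\end{proof}

\subsection{An Intermediate Lower Bound}

For $\delta\in(0,1)$ and real $n\ge1$, let $\J$ be the set of $j$ such that $|\omega_j|\le n/\delta$ and $\omega_j$ is at distance at least $\delta n$ from the walls.

\begin{proposition}\label{prop:lower}
Fix $\Gamma$ with $K\ge3$, and fix $\nu>0$ and $\delta\in(0,1)$. There are $c_0,n_0>0$ with the following property. Let $n\ge n_0$, let $f$ be the GP \eqref{eq:kernel} with any spectrum $\lambda\le\lambda^\nu$, and suppose that $V(P)\le e^{c_0n}$. Then, with $\kappa$ as in \eqref{eq:kappa}, there are $D_j\ge0$ such that
\[
\sum_{j\in\J}R_{K/2}(D_j)\le\kappa,\qquad\Big(\sum_{j\in\J}\lambda_jD_j\Big)^{1/2}\le W(P,f)+\delta n^{-\nu}.
\]
\end{proposition}

\begin{proof}
We have $K|\J|\le(3n/\delta)^d$, and $\lambda_j\le(\delta n)^{-d-2\nu}$ for $j\in\J$. If $\kappa>n^{d+1}$, then $D_j=1/n$ works for large $n$. We therefore assume that $\kappa\le n^{d+1}$. Couple $F$ and $f$ optimally, with $Z$ and $f$ conditionally independent given $\theta$. Define $T_l$ using $A_l=\{(a,w,b):w\in C_l\}$. We first show that $(T_l\theta,Z)$ nearly determines $g_{jl}:=\langle f,u_{jl}\rangle$, and then apply Lemma~\ref{lem:entropy}.

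\medskip\noindent\textbf{A window:}
We use the classical Ehrenpreis cutoff. Let $\eta\in(0,1)$ be a constant to be chosen. Let $\chi$ be the indicator of $[-\pi+\eta/2,\pi-\eta/2]^d$ convolved with $p$ copies of a fixed smooth probability density, rescaled to have support in the ball of radius $\eta/(4p)$. Then $0\le\chi\le1$, the support of $\chi$ lies in $\X$, and $\|1-\chi\|^2\le d\eta$. Placing one derivative on each factor gives $|\partial_z^p\chi|\le(C_dp/\eta)^p$ for every unit vector $z$. Take $p=\lfloor\eta\delta n/(2eC_d)\rfloor$, and choose $c_0$ so that $V(P)\le e^p$.

Let $X$ be a function of $w\cdot x$, and let $z$ be the direction of the component of $\omega$ orthogonal to $w$. Then $X$ is constant on lines parallel to $z$, and $z\cdot\omega=\dist(\omega,\R w)$. Integrating by parts $p$ times along these lines gives
\begin{equation}\label{eq:leak}
|\langle X,\chi e^{\mathrm i\omega\cdot x}\rangle|\le e^{-p}\|X\|\qquad\text{whenever }\dist(\omega,\R w)\ge\delta n/2 .
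\end{equation}

\medskip\noindent\textbf{The estimators:}
Fix $j\in\J$ and $l$, and put $L_i=\langle X_i,\chi u_{jl}\rangle\mathbf 1\{w_i\notin C_l\}$. If $w_i\notin C_l$, the line $\R w_i$ misses $C_l$, so its distance from $\omega_{jl}$ is at least $\delta n$. Hence \eqref{eq:leak} gives $\sum_i\E L_i^2\le2e^{-p}$. Let $t=e^{-p/4}$, and define
\[
L_i'=L_i\mathbf 1\{|L_i|\le t\},\qquad\Delta=\sum_i\big(L_i'-\E[L_i'|Z]\big).
\]
Let $S_{jl}$ be the point of $[-1,1]$ nearest to
\[
\sum_{i:\,w_i\in C_l}\langle X_i,\chi u_{jl}\rangle+\sum_i\E[L_i'|Z].
\]
This expression is a function of $(T_l\theta,Z)$. It equals $\langle F,\chi u_{jl}\rangle-\Delta$ when $\max_i|L_i|\le t$. Therefore
\begin{align*}
|S_{jl}-g_{jl}|\le{}&\underbrace{|\langle F-f,\chi u_{jl}\rangle|}_{(*)}+\underbrace{|\langle f,(1-\chi)u_{jl}\rangle|}_{(**)}\\
&+\underbrace{2\cdot\mathbf 1\{\max_i|L_i|>t\}+\min(2,|\Delta|)+(|g_{jl}|-1)_+}_{(***)} .
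\end{align*}

\medskip\noindent\textbf{Bounding $(*)$:}
By Bessel's inequality, $\sum_{j,l}\E(*)^2\le\E\|\chi(F-f)\|^2\le W(P,f)^2$.

\medskip\noindent\textbf{Bounding $(**)$:}
The covariance operator of $f$ is dominated by that of the stationary process. With $h=(1-\chi)u_{jl}$, this gives $\E(**)^2\le\sum_\omega\lambda^\nu(\omega)|\widehat h(\omega)|^2$. If $|\omega|<\delta n/2$, then $\omega\pm\omega_{jl}$ are integer vectors of length at least $\delta n/2$. Applying \eqref{eq:leak} with $X=1$ and $w=0$ gives $|\widehat h(\omega)|^2\le2e^{-2p}$. Also $\|h\|^2\le2d\eta$. Hence
\[
\sum_{j,l}\E(**)^2\le(3n/\delta)^d\Big(2d\eta\,(\delta n/2)^{-d-2\nu}+2e^{-2p}\sum_\omega\lambda^\nu(\omega)\Big).
\]
Choose $\eta=\eta(d,\nu,\delta)$ so that this is at most $(\delta n^{-\nu}/2)^2$ for large $n$.

\medskip\noindent\textbf{Bounding $(***)$:}
Chebyshev's inequality gives $\Pr(\max_i|L_i|>t)\le2t^2$. Let $Q_Z$ be the product of the conditional laws of the $\theta_i$ given $Z$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
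\[
\E_{Q_Z}\,e^{|\Delta|/(2t)}\le2\exp\Big(\frac1{4t^2}\sum_i\E[L_i^2|Z]\Big).
\]
Apply the Donsker--Varadhan inequality conditionally on $Z$ and average, to obtain $\E|\Delta|\le2t(\kappa+2)$. Finally, $\E(|g_{jl}|-1)_+^2\le\E g_{jl}^4\le3\lambda_j^2$. Since $t$ is exponentially small in $n$ and $\kappa\le n^{d+1}$, we get $\sum_{j,l}\E(***)^2=O(n^{-d-4\nu})$. This is at most $(\delta n^{-\nu}/2)^2$ for large $n$.

Now set
\[
\widehat\xi_{jl}=\sqrt{K/\lambda_j}\,S_{jl},\qquad D_{jl}=\E(\widehat\xi_{jl}-\xi_j)^2,\qquad D_j=\frac1K\sum_lD_{jl}.
\]
By \eqref{eq:copies}, $\sum_j\lambda_jD_j=\sum_{j,l}\E(S_{jl}-g_{jl})^2$. Minkowski's inequality gives the second claim.

\medskip\noindent\textbf{The information bound:}
Following the auxiliary-noise method of \citet{ozarow}, let $G_j=\sqrt{s_j}\,\xi_j+\sqrt{1-s_j}\,\zeta_j$ for $j\in\J$. Here $s_j\in[0,1)$, and the $\zeta_j$ are new independent standard Gaussians. Apply \eqref{eq:info} conditionally on $Z$ and add $K\,I(G;Z)$ to both sides. Data processing gives $I(G;Z)\le I(\theta;Z)$ and $I(G;\theta,Z)\le I(G;\xi)$, so
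\[
\sum_lI(G;T_l\theta,Z)\le2I(G;\xi)+2\kappa=2\kappa-\sum_j\log(1-s_j).
\]
On the other hand, $G$ is standard Gaussian and $\E(G_j-\sqrt{s_j}\,\widehat\xi_{jl})^2=1-s_j+s_jD_{jl}$. The Gaussian maximum entropy bound therefore gives
\[
I(G;T_l\theta,Z)\ge-\frac12\sum_j\log(1-s_j+s_jD_{jl}).
\]
With $m=K/2$, Jensen's inequality in $l$ yields
\[
\kappa\ge\sum_{j\in\J}\Big[\frac12\log(1-s_j)-\frac m2\log(1-s_j+s_jD_j)\Big].
\]
Since $\kappa<\infty$ and $m>1$, no $D_j$ is zero. If $D_j\ge1-1/m$, take $s_j=0$. Otherwise take $1-s_j=D_j/((m-1)(1-D_j))$, for which $1-s_j+s_jD_j=mD_j/(m-1)$. In both cases the $j$th term equals $R_m(D_j)$.
\end{proof}

\subsection{Analysis of the Paired Prior}

\begin{proposition}\label{prop:upper}
Let $f$ be the GP \eqref{eq:kernel}. In each of the following cases there is a cosine network with $W(P,f)\le\epsilon$ and $V(P)\le3\sum_j\lambda_j$.
\begin{enumerate}
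\item[(a)] Let $K\ge3$, $m=\lceil K/2\rceil$ and $D_j\in(0,1-1/m]$. If $\epsilon^2>\sum_j\lambda_jD_j$, one can take $\TC(P)\le\sum_jR_m(D_j)$.
\item[(b)] For any $K$, if $\epsilon^2>(1-2/K)_+\sum_j\lambda_j$, one can take $\TC(P)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), use the paired prior. Each $U_{jl}$ is standard Gaussian, and $\E(\sqrt{1-D_j}\,U_{jl}-\xi_j)^2=D_j$. By orthogonality, $\E\|F-f\|^2\to\sum_j\lambda_jD_j$ as $M\to\infty$ and then $J\to\infty$.

The covariance of $(U_{j1},\dots,U_{jm})$ has one eigenvalue $m(1-D_j)$ and $m-1$ eigenvalues $mD_j/(m-1)$. The divergence of this vector from $\mathcal N(0,I_m)$ is thus $R_m(D_j)$. If the $U_{jl}$ were independent, the procedure that generates the units from them would give independent units. Data processing therefore gives the bound on $\TC(P)$.

For (b), let $g,g'$ be the two largest cosine pieces of $e_j$, padding with zero if needed. Then $\|g+g'\|^2\ge\min(1,2/K)$. Implement only $\sqrt{\lambda_j}\,\xi_j(g+g')$ by \eqref{eq:pair}, for each $j\le J$. All units are independent, and the squared error tends to at most $(1-2/K)_+\sum_j\lambda_j$.

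In both cases the bound on $V(P)$ follows by adding the sizes computed before \eqref{eq:pair}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:matern} and~\ref{thm:se}}\label{app:asymp}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
Part (a) is Proposition~\ref{prop:upper}(b). For the other parts, fix $m>1$ and let $\Lambda(t)=\min_D\{R_m(D)+tD\}$ for $t>0$. The minimiser is $\Lambda'(t)\in(0,1-1/m)$, and it solves
\[
t=-R_m'(D)=\frac{m-1-mD}{2D(1-D)}=:t(D).
\]
Also $0\le t\Lambda'(t)\le\Lambda(t)\le\min\{t,C\log(2+t)\}$. Let $\beta=d/(d+2\nu)$. Polar coordinates and two applications of Fubini's theorem give, for $\tau>0$,
\begin{align*}
H(\tau):=\frac1{|\Gamma|}\int_{\R^d}\Lambda(\tau|y|^{-d-2\nu})\,\mathrm dy
&=v\tau^\beta\int_0^\infty\Lambda'(t)\,t^{-\beta}\,\mathrm dt\\
&=\frac{v\tau^\beta}{1-\beta}\int_0^{1-1/m}t(D)^{1-\beta}\,\mathrm dD .
\end{align*}
The function $H(\tau)-\tau$ is maximised at the point $\tau_\star$ where $H'(\tau_\star)=1$. Its maximum is $(\beta^{-1}-1)\tau_\star=c_\star(m)$. Put $n=\epsilon^{-1/\nu}$ and $t_j=\tau n^{d+2\nu}\lambda_j$.

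For (b), take $m=K/2$ and $\tau=\tau_\star$. For fixed $\delta$ and small $\epsilon$, Proposition~\ref{prop:lower} gives
\[
\kappa\ge\sum_{j\in\J}\big(\Lambda(t_j)-t_jD_j\big)\ge\sum_{j\in\J}\Lambda(t_j)-\tau(1+\delta)^2n^d .
\]
After division by $n^d$, the last sum is a Riemann sum. It converges to the integral defining $H(\tau)$, restricted to those $y$ with $|y|\le1/\delta$ that are at distance at least $\delta$ from the walls. Letting $\delta\to0$ proves (b).

For (c), take $m=\lceil K/2\rceil$, $\tau>\tau_\star$ and $D_j=\Lambda'(t_j)$. By dominated convergence, with the integrable bound $\Lambda(C\tau|y|^{-d-2\nu})$,
\[
n^{-d}\sum_j\Lambda(t_j)\to H(\tau),\qquad n^{-d}\sum_jt_jD_j\to\tau H'(\tau).
\]
Thus $\epsilon^{-2}\sum_j\lambda_jD_j\to H'(\tau)<1$, and $n^{-d}\sum_jR_m(D_j)\to H(\tau)-\tau H'(\tau)$. Apply Proposition~\ref{prop:upper}(a), and let $\tau$ decrease to $\tau_\star$ sufficiently slowly as $\epsilon\to0$.
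\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:se}]
For a small constant $c_1=c_1(d)$ and all $n\ge1$, the process $(c_1/n)f_n$ belongs to $\G$ and has spectrum at most $\lambda^1$. Apply Proposition~\ref{prop:lower} with $\nu=1$ to this process and the correspondingly scaled network. In terms of the eigenvalues $\lambda_j\le n^{-d}$ of $f_n$, we obtain
\[
\sum_{j\in\J}R_{K/2}(D_j)=o(n^d),\qquad\Big(\sum_{j\in\J}\lambda_jD_j\Big)^{1/2}\le W(P_n,f_n)+\delta/c_1 .
\]
By the first bound, all but $o(n^d)$ indices in $\J$ have $D_j\ge1-2/K-\delta$. Hence
\[
\sum_{j\in\J}\lambda_jD_j\ge(1-2/K-\delta)\sum_{j\in\J}\lambda_j-o(1).
\]
As $n\to\infty$ and then $\delta\to0$, both $\sum_{j\in\J}\lambda_j$ and $\E\|f_n\|^2$ tend to $(2\pi)^{d/2}/|\Gamma|$. This proves the inequality, and Proposition~\ref{prop:upper}(b) gives equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

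Let $\HH$ be the Gaussian Hilbert space spanned by the variables $f(x)$, with norm $|\cdot|_\HH$. The following representation is a version of the standard Fourier-slice construction.

\begin{lemma}\label{lem:rep}
For $f\in\G$ and $\mu=\mathcal N(0,n^2I_{d+1})$, there is $\alpha:\R^{d+1}\to\HH$ with
\[
\int|\alpha|_\HH^2\,\mathrm d\mu\le Cn^{d-1},\qquad\sup_{x\in\X}\Big|f(x)-\int\alpha(w,b)\tanh(w\cdot x+b)\,\mathrm d\mu\Big|_\HH\le\frac Cn ,
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
As a map from $[-4,4]^d$ to $\HH$, the process $f$ is bounded by $1$ and is $\sqrt d$-Lipschitz. Multiply it by a smooth cutoff that equals one on $\X$ and is supported in $[-4,4]^d$. Then convolve with $n^d\varrho(n\,\cdot)$, where $\varrho$ is a real Schwartz function with unit integral and spectrum in the unit ball. The result $\tilde f$ is uniformly within $C/n$ of $f$ on $\X$. It has spectrum in the ball of radius $n$, and its $H^1(\R^d;\HH)$ norm is at most $C$.

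Fourier inversion in polar coordinates gives $\tilde f(x)=\int g_u(u\cdot x)\,\mathrm du$, where $\mathrm du$ is the uniform distribution on the sphere. The Fourier transform of $g_u$ at $r\in\R$ is a constant times $|r|^{d-1}$ times that of $\tilde f$ at $ru$. Plancherel's theorem gives
\begin{equation}\label{eq:slice}
\int\|g_u\|_{H^1}^2\,\mathrm du\le Cn^{d-1}.
\end{equation}

Fix $u$ and $\rho\in[n,2n]$. Convolution with $\frac\rho2\operatorname{sech}^2(\rho\,\cdot)$ has multiplier $y/\sinh y$, where $y=\pi r/(2\rho)$. This is at least $1/2$ for $|r|\le n$. Hence $g_u'$ is the convolution of this kernel with some $q$ satisfying $\|q\|_{L^2}\le2\|g_u'\|_{L^2}$. Let $B=\pi\sqrt d+1$ and
\[
h(t)=\frac12\int_{-B}^Bq(s)\tanh(\rho(t-s))\,\mathrm ds,\qquad z=g_u(0)-h(0).
\]
Then $|z|_\HH\le C\|g_u\|_{H^1}$. For $|t|\le B-1$, the decay of the kernel gives $|g_u'(t)-h'(t)|_\HH\le Ce^{-n}\|g_u\|_{H^1}$. For these $t$ we also have $\tanh(\rho(t-s))=-1+O(e^{-2n})$ when $s\ge B$. Therefore $q_{u,\rho}:=\frac12q\mathbf 1_{[-B,B]}-z\mathbf 1_{(B,B+1]}$ satisfies $\|q_{u,\rho}\|_{L^2}\le C\|g_u\|_{H^1}$ and
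\[
\sup_{|t|\le B-1}\Big|g_u(t)-\int q_{u,\rho}(s)\tanh(\rho(t-s))\,\mathrm ds\Big|_\HH\le Ce^{-n}\|g_u\|_{H^1}.
\]

Write $(w,b)=(\rho u,-\rho s)$. Under $\mu$, the direction $u$ is uniform and independent of $(\rho,s)$. The event $\rho\in[n,2n]$ has a probability $p_d>0$ that does not depend on $n$. On this event, the conditional density $p(s|\rho)$ is bounded below for $|s|\le B+1$. Set
\[
\alpha(w,b)=\frac{q_{u,\rho}(s)\,\mathbf 1\{n\le\rho\le2n\}}{p_d\,p(s|\rho)} .
\]
Both claims now follow from \eqref{eq:slice}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For (a), let $\Gamma$ consist of all signed permutations, so that $K\ge4$. Take $f=(c_1/n)f_n\in\G$ as in the proof of Theorem~\ref{thm:se}. Put $n=c_2/\epsilon$, with $c_2$ small enough that $\E\|f\|^2\ge4\epsilon^2$ for small $\epsilon$. Suppose that (a) failed for every $c>0$. After rescaling, we would obtain a sequence of priors that satisfies the hypotheses of Theorem~\ref{thm:se} and has $W(P_n,f_n)^2\le\E\|f_n\|^2/4$. This is impossible, because $1-2/K\ge1/2$.

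For (b), let $N\ge n^{d+1}$ and write $\varphi(x)=(\tanh(w_i\cdot x+b_i))_{i\le N}$. We have $\int|\tanh(t+b)-\tanh(t'+b)|\,\mathrm db=2|t-t'|$, and the density of $b_i$ is at most $1/(n\sqrt{2\pi})$. It follows that
\begin{equation}\label{eq:incr}
\E|\varphi(x)-\varphi(y)|^2\le2N|x-y| .
\end{equation}

\medskip\noindent\textbf{Bounding the error:}
By Lemma~\ref{lem:rep}, the network with weights $\alpha(w_i,b_i)/N$ has mean square error at most $C(n^{-2}+n^{d-1}/N)\le Cn^{-2}$ at each $x$. For the noise, note that $\Phi\Sigma\Phi^\top\preceq n^{-2}I$ and $\Sigma\preceq(nN)^{-1}I$. If $x_j$ is the grid point nearest to $x$, then \eqref{eq:incr} gives
\[
\E\,\varphi(x)^\top\Sigma\varphi(x)\le\frac2{n^2}+\frac{2\,\E|\varphi(x)-\varphi(x_j)|^2}{nN}\le\frac C{n^2}.
\]
Moreover, $V(P)\le\E|a|^2\le n^{-1}+Cn^{-2}$.

\medskip\noindent\textbf{Bounding the divergence:}
Given the hidden layer, $a\sim\mathcal N(0,\Sigma+\Sigma_\alpha)$, where $\Sigma_\alpha\succeq0$ and $\E\tr\Sigma_\alpha\le Cn^{d-1}/N$. Use the formula for the divergence between Gaussians, together with $nN\tr\Sigma\le N$ and $\det(\Sigma+\Sigma_\alpha)\ge\det\Sigma$. This gives
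\[
2\KL(P\|Q_0)\le nN\,\E\tr\Sigma_\alpha+\E\log\det\Big(I+\frac nN\Phi\Phi^\top\Big).
\]
The first term is at most $Cn^d$. For the second, order the grid so that every point after the first has an earlier neighbour. Let $T$ be the unit lower triangular matrix that subtracts from each such coordinate the value at that neighbour. The first diagonal entry of $T(I+\frac nN\Phi\Phi^\top)T^\top$ is at most $1+n$. By \eqref{eq:incr}, the others have expectation at most $2+4\pi$. Since $\det T=1$, the inequalities of Hadamard and Jensen bound the second term by $Cn^d$. Taking $n=\lceil C/\epsilon\rceil$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

The next lemma says that one nat of dependence is worth at most a constant number of units. \citet{vaintrob} prove a related compression to polynomial width, for networks close in relative entropy to a Gaussian prior. Here the reference product measure is arbitrary and the width is linear.

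\begin{lemma}\label{lem:prune}
Let $f=\xi h$, with $\xi\sim\mathcal N(0,1)$ and $h\in L^2(\X)$. If $W(P,f)\le\epsilon$, then $h$ is within $7\epsilon$ of a deterministic network with the same activation and at most $C(\TC(P)+1)$ units. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Let $Q=\bigotimes_iP_i$ and $\kappa'=20(\TC(P)+1)$, which we may assume finite. Let $E_\pm$ be the event that $F$ is within $5\epsilon$ of $\{\pm sh:s\ge1\}$. Then $P(E_\pm)\ge\Pr(\xi\ge1)-1/25\ge1/10$. Data processing gives $P(E_\pm)\log(1/Q(E_\pm))\le\TC(P)+\log2$, and so $Q(E_\pm)\ge e^{-\kappa'/2}$.

Let $\mathcal C$ be the convex set of functions within $10\epsilon$ of $\{sh:s\ge2\}$. For two independent draws from $Q$, the sum $\sum_i(X_i-X_i')$ lies in $\mathcal C$ with probability at least $e^{-\kappa'}$. Its terms are independent and symmetric, so multiplying them by independent uniform signs $\sigma_i$ preserves its law. We can therefore fix functions $y_i$, each a difference of two units, such that the event $E=\{\sum_i\sigma_iy_i\in\mathcal C\}$ has probability at least $e^{-\kappa'}$.

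Let $A:\R^N\to L^2(\X)$ have columns $y_i$, and let $z=\E[\sigma|E]$. Convexity gives $Az\in\mathcal C$. Also $e^{|z|^2}\le\E[e^{z\cdot\sigma}|E]\le e^{\kappa'+|z|^2/2}$, so $|z|^2\le2\kappa'$.

Let $A_0$ be $A$ followed by projection onto $h^\perp$. Put $t=\epsilon/\sqrt{\kappa'}$ and $B=(A_0A_0^*+t^2)^{-1/2}A_0$. Then $B$ has operator norm at most one, and $\|B\sigma\|\le10\sqrt{\kappa'}$ on $E$. For such a $B$, Theorem~2.1 of \citet{rv} states that
\[
\Pr\big(\big|\|B\sigma\|-\|B\|_{\mathrm{HS}}\big|>s\big)\le2e^{-cs^2}.
\]
Hence $\|B\|_{\mathrm{HS}}^2\le C\kappa'$. Since $A^*A-A_0^*A_0$ has rank at most one, eigenvalue interlacing gives
\[
r:=\tr A^*A(A^*A+t^2)^{-1}\le C\kappa'+1.
\]

Following \citet{dkm}, draw a set $S$ of columns with probability proportional to $\det(A_S^*A_S/t^2)$. These weights sum to $\det(I+AA^*/t^2)$. Differentiating this identity in $t$ gives $\E|S|=r$. Applying it with an extra column $y$ gives
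\[
\E\dist(y,\operatorname{span}A_S)^2=t^2\langle y,(AA^*+t^2)^{-1}y\rangle .
\]
For $y=Az$ this is at most $t^2|z|^2\le2\epsilon^2$. By Markov's inequality, some $S$ has $|S|\le3r$ and $\dist(Az,\operatorname{span}A_S)\le3\epsilon$. Thus $sh$ is within $13\epsilon$ of $\operatorname{span}A_S$ for some $s\ge2$. Every element of this span is a network with at most $2|S|$ units.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
If $h\in C^1$ and its first derivatives are bounded by one, then $\xi h\in\G$. By Lemma~\ref{lem:prune}, it suffices to find such an $h$ at distance more than $7\epsilon$ from all networks whose width is a small multiple of the claimed order.

For (a), we use Theorem~1.1 of \citet{geuchen}. For each $r$, it provides a function in the unit ball of $W^{1,\infty}$, on the Euclidean unit ball, whose $L^2$ distance from every sum of $r$ integrable ridge functions is at least $cr^{-1/(d-1)}$. Extend this function to a bounded Lipschitz function on $\R^d$, mollify it and multiply by a constant. Then take $r=\lfloor c'\epsilon^{-(d-1)}\rfloor$ with $c'$ small.

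For (b), we use the counting argument of \citet{mm}. Let $\vartheta$ be a smooth function supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For signs $\sigma_j$ indexed by $j\in\{0,\dots,n-1\}^d$, let $h_\sigma(x)=cn^{-1}\sum_j\sigma_j\vartheta(nx-j)$. Suppose that a network $g$ of width $r$ is within $c'/n$ of $h_\sigma$, with $c'$ small. Averaging over $y\in[1/4,3/4]^d$ gives a shift $y$ for which $g((j+y)/n)$ has sign $\sigma_j$ for at least nine tenths of the $j$. These are the values on the integer grid of another network of width $r$.

Warren's bound states that $M$ polynomials of degree at most $q$ in $p\le M$ variables take at most $(8eqM/p)^p$ sign vectors \citep{warren,gj}. For the three smooth activations, after clearing positive denominators, each grid value is a polynomial of degree $O(rn^2)$ in $O(r)$ variables. The variables are the $a_i$ and exponentials of linear or quadratic monomials in $(w_i,b_i)$. For the ReLU, apply the bound first to the pre-activations and then, for each of their sign vectors, to the outputs. In every case there are at most $n^{Cr}$ sign vectors when $r\le n^d/\log n$ and $n$ is large.

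A Hamming ball of radius $n^d/10$ contains at most $2^{n^d/2}$ of the $2^{n^d}$ vectors $\sigma$. Hence, for $r\le c''n^d/\log n$, some $h_\sigma$ is at distance more than $c'/n$ from all networks of width $r$. Take $n=\lfloor c'/(7\epsilon)\rfloor$.
\end{proof}

\end{document}
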